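\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\MMSE}{MMSE}
\DeclareMathOperator{\RDB}{RDB}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Leb}{Leb}
\allowdisplaybreaks

\title{When Is the Rate--Distortion Bound for Sensing Tight\\ in Low Gaussian Noise? Flatness and Rectifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

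\begin{document}
\maketitle

\begin{abstract}
The rate--distortion bound (RDB) for integrated sensing and communication (ISAC) holds for every target prior, but the known guarantee of its low-noise accuracy requires a density. We determine when it is accurate. The setting is squared-error estimation of a finite-dimensional parameter observed through an invertible matrix in Gaussian noise. The prior is arbitrary, provided that it has a finite second moment and that the minimum mean-squared error (MMSE) is of exact order $1/s$ as the signal-to-noise ratio $s$ grows. For an orthogonal sensing matrix, the ratio of the RDB to the MMSE tends to one if and only if the prior is asymptotically flat: magnified around a random point, it approaches Lebesgue measure on a subspace, in probability. For a general invertible matrix flatness is still necessary, and under flatness we find the asymptotic ratio exactly. The speed of convergence detects finer geometry. A relative gap $O((\ln s)^{-\alpha})$ with $\alpha>1$ forces the prior to be rectifiable, and this fails for every $\alpha<1$. Both converses rest on an inequality at fixed $s$ that bounds the posterior skewness by the gap. As an application, with semi-unitary waveforms the RDB is asymptotically exact for all real-analytic multi-target models with continuously distributed parameters, finite mean energy, and a response that is not purely discrete, even when the number of targets is unknown.
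\end{abstract}

\section{Introduction}
In integrated sensing and communication (ISAC), one waveform carries a message and probes a scene. The communication rate of an input law is a mutual information. Its sensing performance is a Bayes risk, which is rarely available in closed form. Outer bounds on the tradeoff therefore replace the risk by a lower bound, and they are only as accurate as that bound.

Bakhshizadeh Mohajer, Dytso, Tuninetti, and Barletta~\cite{source} proposed the rate--distortion bound (RDB) for this purpose: the distortion--rate function of the target, evaluated at the sensing mutual information. Its main advantage over the Bayesian Cram\'er--Rao bound is that it needs no regularity of the prior. This matters because physical priors are often singular. The response of a few point targets, for example, lies on a low-dimensional set of matrices. Validity without regularity does not imply accuracy without regularity, however. This paper asks for which priors the RDB gives the true minimum mean-squared error (MMSE) at low noise. The answer is geometric.

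\subsection{Prior Work}
The RDB goes back to Goblick~\cite{goblick}. In~\cite[Sec.~III]{source} it is shown to be exact at high noise, and first-order tight in low white Gaussian noise for absolutely continuous priors that satisfy entropy conditions. That proof uses the Shannon lower bound, whose high-resolution tightness is studied in~\cite{linderzamir,koch}. For a singular prior the Shannon lower bound is vacuous.

Several results address singular priors. Kawabata and Dembo~\cite{kawabata} found the pre-logarithmic factor of the rate--distortion function. Gy\"orgy, Linder, and Zeger~\cite{gyorgy} found its constant term for discrete--continuous mixtures. Shannon-type lower bounds for rectifiable and fractal sources appear in~\cite{koliander,riegler}. On the estimation side, Wu and Verd\'u~\cite{wuverdu} introduced the MMSE dimension, computed it for discrete--continuous mixtures, and showed that the normalized MMSE of the Cantor law oscillates. Recent work~\cite{liu,zadik,khribch} relates the MMSE, the mutual information, and rate--distortion functionals of arbitrary priors, after integration over all scales and up to universal factors. Exact equality in the RDB at a fixed noise level is governed by the matching conditions of Gastpar, Rimoldi, and Vetterli~\cite{gastpar}. We know of no earlier condition on the prior that is necessary for asymptotic tightness.

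In geometric measure theory, rectifiability is characterized by the existence of densities~\cite{preiss} and, under density assumptions, by the summability over scales of squared flatness coefficients~\cite{azzamtolsa}, following Jones~\cite{jones}. Theorem~\ref{thm:rect} below is a criterion in that spirit, with the gap in the RDB in the role of the squared coefficient. Its last step uses Preiss's theorem.

Our proofs also borrow one step of Blahut's iteration~\cite{blahut}, the filtering equations in the form used in Eldan's stochastic localization~\cite{eldan}, the martingale coupling with a Gaussian of Eldan, Mikulincer, and Zhai~\cite{emz}, and the chain-rule argument of Zamir's rate-loss bound~\cite{zamir}.

\subsection{Contributions and Outline}
Throughout, the loss is squared error, the noise is Gaussian, the sensing matrix is invertible, and the prior has a finite second moment. The main theorems are stated in Section~\ref{sec:model}. They assume that the product of the MMSE and the signal-to-noise ratio (SNR) stays bounded away from zero.
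\begin{itemize}
\item Section~\ref{sec:fixed} proves, at a fixed SNR, that the relative gap of the RDB controls the mean squared posterior skewness with any exponent below one (Theorem~\ref{thm:stab}).
\item Section~\ref{sec:low} proves a necessary and sufficient condition for low-noise tightness and evaluates the RDB for flat priors (Theorem~\ref{thm:main}). It also shows that the gap stays away from zero for Ahlfors-regular priors of noninteger dimension.
\item Section~\ref{sec:rect} proves that a sufficiently fast decay of the gap forces rectifiability, and that the critical exponent of $\ln s$ is one (Theorem~\ref{thm:rect}).
\item Section~\ref{sec:mimo} treats the multiple-input multiple-output (MIMO) model of~\cite{source} with a rectifiable target prior. Among input laws with an integrable inverse Gram matrix, it identifies those for which the sensing converse is asymptotically exact.
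\end{itemize}

\subsection{Notation}
Information is measured in nats. The Euclidean norm of a vector, matrix, or tensor is $\|\cdot\|$, and $\|x\|_B^2=x^{\mathsf T}Bx$. The closed ball is $\ball(a,r)$, and $\mathcal H^k$ is the $k$-dimensional Hausdorff measure. Projections are orthogonal. Nearest points in compact sets are chosen measurably. Constants $c$ and $c_\eta$ may change from line to line.

\section{Sensing Model and Main Results}
\label{sec:model}

\subsection{System Model}
Let $V\in\R^n$ have law $P_V$ with $\E\|V\|^2<\infty$, and let $L$ be an invertible $n\times n$ matrix. At SNR $s>0$ the sensing receiver observes
\begin{equation}
W_s=\sqrt s\,LV+Z,\qquad Z\sim\mathcal N(0,\Id_n),
\label{eq:model}
\end{equation}
with $Z$ independent of $V$. Write $I(s)=I(V;W_s)$ and $\MMSE(s)=\E\|V-\E[V|W_s]\|^2$. The distortion--rate function
\begin{equation}
D(r)=\inf_{U:\,I(V;U)\le r}\E\|V-\E[V|U]\|^2
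\end{equation}
is finite, convex, and nonincreasing.

\begin{definition}[Relative gap]
Set $\RDB(s)=D(I(s))$ and, for nonconstant $V$,
\begin{equation}
\gamma(s)=1-\frac{\RDB(s)}{\MMSE(s)}\in[0,1].
\end{equation}
The RDB is \emph{tight} if $\gamma(s)\to0$ as $s\to\infty$. The prior is \emph{nondegenerate} if $\liminf_{s\to\infty}s\MMSE(s)>0$.
\end{definition}

The product $s\MMSE(s)$ is always bounded above. Nondegeneracy says that the lower MMSE dimension of~\cite{wuverdu} is positive.

\subsection{Flat and Rectifiable Priors}
For a probability measure $\mu$ and a point $a$ in its support, the blow-up at scale $r$ is the measure
\begin{equation}
\mu_{a,r}(E)=\frac{\mu(a+rE)}{\mu(\ball(a,r))}.
\end{equation}
For a linear subspace $\cT\subseteq\R^n$, the \emph{flat measure} $\Leb_\cT$ is Lebesgue measure on $\cT$, normalized to give the unit ball mass one. In particular, $\Leb_{\{0\}}=\delta_0$. Fix a metric $\dist$ for vague convergence of Radon measures. The flat measures form a compact set, and the flat measures of different dimensions are a positive distance apart.

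\begin{definition}[Asymptotic flatness]
The law $\mu$ of a random vector $A$ is \emph{asymptotically flat} if there are subspaces $\cT_r(a)$, measurable in $a$, such that $\dist(\mu_{A,r},\Leb_{\cT_r(A)})\to0$ in probability as $r\to0$.
\end{definition}

The subspace and its dimension may depend on both the point and the scale. Flat measures do not charge the boundary of a centered ellipsoid. Hence $P_V$ is asymptotically flat if and only if $P_{LV}$ is, with subspaces $L\cT_r$.

\begin{definition}[Rectifiability]
A measure is \emph{$k$-rectifiable} if it is absolutely continuous with respect to $\mathcal H^k$ and is carried by countably many Lipschitz images of $\R^k$. For $k=0$ this means purely atomic. A measure is \emph{rectifiable} if it equals $\sum_{k=0}^n\mu_k$ with each $\mu_k$ $k$-rectifiable.
\end{definition}

The blow-ups of a $k$-rectifiable measure converge almost everywhere to the flat measure on its approximate tangent space~\cite[Ch.~16]{mattila}. The parts $\mu_k$ are mutually singular, so by the Besicovitch differentiation theorem the same holds for their sum. Thus every rectifiable prior is asymptotically flat, with subspaces that do not depend on $r$.

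\subsection{Main Results}

\begin{theorem}[Low-noise tightness]
\label{thm:main}
In the model~\eqref{eq:model}, let $P_V$ be nondegenerate.
\begin{enumerate}
\item[(i)] If the RDB is tight, then $P_V$ is asymptotically flat.
\item[(ii)] Suppose that $P_V$ is asymptotically flat. Let $k$ be the dimension of $\cT_{1/\sqrt s}(V)$, let $g_1,\dots,g_k$ be the eigenvalues of the quadratic form $v\mapsto\|Lv\|^2$ on this subspace, and let $\bar k=\E k$. Then, as $s\to\infty$,
\begin{align}
s\MMSE(s)&=\E\sum_{i=1}^k\frac1{g_i}+o(1),
\label{eq:AM}\\
s\RDB(s)&=\bar k\exp\Big(\frac1{\bar k}\,\E\sum_{i=1}^k\ln\frac1{g_i}\Big)+o(1).
\label{eq:GM}
\end{align}
Formula~\eqref{eq:AM} holds without nondegeneracy.
\end{enumerate}
Hence the RDB is tight if and only if $P_V$ is asymptotically flat and the ratio of the main terms in~\eqref{eq:AM} and~\eqref{eq:GM} tends to one. If $L$ is a multiple of an orthogonal matrix, the RDB is tight if and only if $P_V$ is asymptotically flat.
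\end{theorem}

By~\eqref{eq:AM}, a rectifiable prior is nondegenerate unless it is purely atomic. For orthogonal $L$, the RDB is therefore tight for every rectifiable prior that is not purely atomic, with no entropy or smoothness condition. The next theorem goes in the opposite direction.

\begin{theorem}[Fast convergence forces rectifiability]
\label{thm:rect}
\hfill
\begin{enumerate}
\item[(i)] In the model~\eqref{eq:model}, let $P_V$ be nondegenerate and suppose that, for some $\varepsilon>0$,
\begin{equation}
\int_\rme^\infty\gamma(s)(\ln s)^\varepsilon\,\frac{\rmd s}{s}<\infty.
\label{eq:dini}
\end{equation}
Then $P_V$ is rectifiable. In particular, this holds if $\gamma(s)=O((\ln s)^{-\alpha})$ for some $\alpha>1$.
\item[(ii)] For $n=L=1$, there is a nondegenerate prior on $[0,1]$ that is not rectifiable and has $\gamma(s)=O(\ln\ln s/\ln s)$.
\end{enumerate}
\end{theorem}

\section{The Gap at a Fixed SNR}
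\label{sec:fixed}

\subsection{Posterior Moments}
We work with the echo $A=LV$ and its law $\mu$. The loss becomes $\|A-\hat A\|_B^2$ with $B=(LL^{\mathsf T})^{-1}$, and $s\MMSE(s)\le\tr B$. Write $W=W_s$, let $p$ be its density, and define
\begin{equation}
e=\sqrt s\,(A-\E[A|W]),\qquad
C=\E[ee^{\mathsf T}|W],\qquad
K=\E[e^{\otimes3}|W],\qquad
\xi=\E[Z|W]=Z+e.
\end{equation}
Then $s\MMSE(s)=\E\tr(BC)$ and $\E\tr C\le n$.

We regard these quantities as functions of $(A,Z)$, and $\nabla$ differentiates in $Z$ with $A$ fixed. The posterior of $\sqrt sA$ is an exponential family with natural parameter $W$, so the derivative of each posterior cumulant is the next one. In particular,
\begin{equation}
\nabla\ln p(W)=-\xi,\qquad \nabla e=-C,\qquad\nabla C=K.
\label{eq:deriv}
\end{equation}

Call a random quantity \emph{tame} if each of its moments has a bound that does not depend on the prior or on $s$. The bound may depend on $n$, $L$, and the constant $\delta$ of Theorem~\ref{thm:stab}. By Jensen's inequality, $\xi$ and $e=\xi-Z$ are tame. So are all posterior cumulants of $\sqrt sA$ of order at least two.

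\begin{lemma}
\label{lem:interp}
Let $0<\eta<1$.
\begin{enumerate}
\item[(a)] If $w,H\ge0$ are tame, then $\E[wH]\le c_\eta(\E H)^{1-\eta}$.
\item[(b)] If $f(A,Z)$ is smooth in $Z$ and $\nabla^if$ is tame for every $i\ge1$, then
\[
\E\|\nabla f\|^2+\E\|\nabla^2f\|^2\le c_\eta\big(\E\Var(f|A)\big)^{1-\eta}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), H\"older's inequality gives $\E[wH]\le(\E H)^{1-\eta}(\E[w^{1/\eta}H])^\eta$.

For (b), let $a_l$ be the energy of $f(A,\cdot)$ in Hermite degree $l$, averaged over $A$. Then $\E\|\nabla^if\|^2=\sum_l l(l-1)\cdots(l-i+1)a_l$, so $\sum_l l^ma_l$ is bounded for every $m\ge1$. The left side of (b) equals
\[
\sum_{l\ge1}l^2a_l\le\Big(\sum_{l\ge1}a_l\Big)^{1-\eta}\Big(\sum_{l\ge1}l^{2/\eta}a_l\Big)^\eta.\qedhere
\]
\end{proof}

\subsection{A Stability Inequality}

\begin{theorem}[The gap controls the posterior skewness]
\label{thm:stab}
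Let $\delta>0$. There is $\lambda_0=\lambda_0(n,L,\delta)\in(0,1/2]$ such that, for every prior and every $s$ with $s\MMSE(s)\ge\delta$, and every $\eta\in(0,1)$,
\begin{equation}
\E\|K\|^2+\E\sum_{i:\,\lambda_i\le\lambda_0}\lambda_i\le c_\eta\,\gamma(s)^{1-\eta}.
\label{eq:stab}
\end{equation}
Here $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $C$, and $c_\eta$ depends only on $n,L,\delta,\eta$. In particular, if $\gamma(s)=0$ at a single SNR, then the prior is Gaussian, possibly on an affine subspace.
\end{theorem}

\begin{proof}
Rescale $A$ so that $s=1$, and write $I=I(1)$ and $M=\MMSE(1)$. The left side of~\eqref{eq:stab} is bounded, so we may assume $\gamma\le1/2$. Then $D(I)\ge\delta/2$.

\emph{Step 1: The slope.} Since $I>0$, there is $\sigma\ge0$ with $D(r)\ge D(I)-2\sigma(r-I)$ for all $r$. Take $J=4\tr B/\delta$. Then $D(I(J))\le\MMSE(J)\le\delta/4$. The I-MMSE identity~\cite{gsv},
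\begin{equation}
\frac{\rmd I(s)}{\rmd\ln s}=\frac12\E\tr C,
\label{eq:immse}
\end{equation}
gives $I(J)-I\le\frac n2\ln J$. Hence $\theta=1/\sigma$ is at most $\theta_*=4n\ln J/\delta$. By the choice of $\sigma$, every $U$ satisfies
\begin{equation}
I(A;U)+\frac\theta2\E\|A-\E[A|U]\|_B^2\ge I+\frac\theta2D(I)\ge I+\frac\theta2M-c\gamma.
\label{eq:lagr}
\end{equation}

\emph{Step 2: A competing channel.} Let $\hat a(w)=\E[A|W=w]$ and set
\begin{equation}
\jmath=\ln\frac{p_{W|A}(W|A)}{p(W)}+\frac\theta2\|e\|_B^2,
\qquad
\zeta(a)=\E[\rme^{-\jmath}|A=a].
\end{equation}
Thus $\E\jmath=I+\theta M/2$. Generate $U$ from $A=a$ with the probability density
\[
u\mapsto\frac{p(u)}{\zeta(a)}\exp\Big(-\frac\theta2\|a-\hat a(u)\|_B^2\Big).
\]
Bound $I(A;U)$ by the mean divergence of this density from $p$, and use $\hat a(U)$ as the estimator. The left side of~\eqref{eq:lagr} is then at most $-\E\ln\zeta(A)$. So $h=\jmath+\ln\zeta(A)$ satisfies $\E h\le c\gamma$ and $\E\rme^{-h}=1$. Since $\rme^{-x}-1+x\ge\rme^{-1}\min(x^2,|x|)$, we obtain
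\begin{equation}
\E\min(h^2,|h|)\le c\gamma.
\label{eq:huber}
\end{equation}

\emph{Step 3: Differentiation.} By~\eqref{eq:deriv},
\begin{equation}
\nabla\jmath=(\Id-\theta CB)e,\qquad
\nabla^2\jmath=-C+\theta CBC-\theta K[Be],
\label{eq:dj}
\end{equation}
where $K[\cdot]$ contracts the last index of $K$ with a vector, or with the first index of a matrix. All derivatives of $\jmath$ are tame, because they are polynomials in $e$ and the posterior cumulants, with bounded coefficients.

Let $Z'$ be an independent copy of $Z$ and let $G=\jmath(A,Z)-\jmath(A,Z')$. The Gaussian $L^m$ Poincar\'e inequality $\E|G|^m\le c_m\E\|\nabla\jmath\|^m$ shows that $G$ is tame. As $G$ is also a difference of two copies of $h$, \eqref{eq:huber} gives $\E\min(G^2,|G|)\le c\gamma$. Now $\E\Var(\jmath|A)=\frac12\E G^2$ and $G^2\le(1+|G|)\min(G^2,|G|)$. Applying both parts of Lemma~\ref{lem:interp}, we get, for every $\eta$,
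\begin{equation}
\E\|\nabla\jmath\|^2+\E\|\nabla^2\jmath\|^2\le c_\eta\gamma^{1-\eta}.
\label{eq:dj_small}
\end{equation}

\emph{Step 4: The posterior moments.} Given $W$, the vector $e$ is centered with covariance $C$. The second formula in~\eqref{eq:dj} therefore gives
\[
\E[\|\nabla^2\jmath\|^2|W]\ge\theta^2\|K[BC^{1/2}]\|^2.
\]
Substituting $e=\nabla\jmath+\theta CBe$ in the last factor of $K$ gives $K=\E[e\otimes e\otimes\nabla\jmath|W]+\theta K[BC]$. Hence
\[
\|K\|^2\le2\,\E[\|e\|^4|W]\,\E[\|\nabla\jmath\|^2|W]+2\|C\|\,\E[\|\nabla^2\jmath\|^2|W].
\]
Lemma~\ref{lem:interp}(a) and~\eqref{eq:dj_small} now bound the first term of~\eqref{eq:stab}.

For the second term, let $R=(\Id-\theta CB)C^{1/2}$, so that $\E\|R\|^2=\E\|\nabla\jmath\|^2$. Put $\lambda_0=\min\{1/2,1/(2\theta_*\|B\|)\}$. A unit eigenvector $v$ of $C$ with eigenvalue $\lambda\le\lambda_0$ has
\[
v^{\mathsf T}Rv=\sqrt\lambda\,(1-\theta\lambda\,v^{\mathsf T}Bv)\ge\sqrt\lambda/2.
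\]
So these eigenvalues sum to at most $4\|R\|^2$, which proves~\eqref{eq:stab}.

Finally, $\gamma=0$ gives $\nabla^3\ln p=K=0$. Then $W$ is Gaussian, and so is $A$.
\end{proof}

\section{Low-Noise Tightness}
\label{sec:low}

\subsection{Evolution with the SNR}
Put $t=\ln s$. Couple all SNRs by taking $W_s=Y_s/\sqrt s$, where $Y_s-sA$ is a standard Brownian motion independent of $A$. We index posterior quantities by $t$ and write $\hat A_t=\E[A|W_s]$. Define
\begin{equation}
\tau(t)=\E\|K_t\|^2,\qquad
\phi(t)=\E\tr\big(C_t(\Id-C_t)^2\big),\qquad
q(t)=\E\tr(C_t-C_t^2),
\end{equation}
and
\begin{equation}
N_t=-\ln\int\rme^{-\|W_s-\sqrt s\,a\|^2/2}\mu(\rmd a)-\frac12\|\xi_t\|^2.
\end{equation}
The function $\phi$ vanishes exactly when $C_t$ is almost surely a projection. By the Cauchy--Schwarz inequality, $|q|\le\sqrt{n\phi}$.

\begin{lemma}
\label{lem:ito}
There is a standard Brownian motion $\beta_t$ in the filtration of the observations such that
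\begin{align}
\rmd\hat A_t&=\rme^{-t/2}C_t\,\rmd\beta_t,
\label{eq:dA}\\
\rmd C_t&=(C_t-C_t^2)\,\rmd t+K_t[\rmd\beta_t],
\label{eq:dC}\\
\rmd N_t&=\tfrac12\tr(2C_t-C_t^2)\,\rmd t+(C_t\xi_t)^{\mathsf T}\rmd\beta_t.
\label{eq:dN}
\end{align}
Moreover,
\begin{equation}
q'=-q+2\phi-\tau.
\label{eq:dq}
\end{equation}
\end{lemma}

\begin{proof}
Let $\Sigma=C/s$, and let $\rmd\tilde\beta_s=\rmd Y_s-\hat A\,\rmd s$ be the innovation Brownian motion. The filtering equations for the first two moments are
\[
\rmd\hat A=\Sigma\,\rmd\tilde\beta_s,\qquad
\rmd\Sigma=-\Sigma^2\,\rmd s+s^{-3/2}K[\rmd\tilde\beta_s];
\]
see~\cite{eldan}. They hold for every prior at $s>0$, where the posterior moments are smooth functions of $(s,Y_s)$. Setting $\rmd\tilde\beta_s=\sqrt s\,\rmd\beta_t$ gives~\eqref{eq:dA} and~\eqref{eq:dC}.

Let $\ell=\ln\int\exp(a^{\mathsf T}Y_s-s\|a\|^2/2)\mu(\rmd a)$. Then
\[
N=-\ell+Y_s^{\mathsf T}\hat A-\frac s2\|\hat A\|^2,\qquad
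\rmd\ell=\hat A^{\mathsf T}\rmd Y_s-\frac12\|\hat A\|^2\rmd s.
\]
It\^o's formula gives $\rmd N=(Y_s-s\hat A)^{\mathsf T}\Sigma\,\rmd\tilde\beta_s+(\tr\Sigma-\frac s2\tr\Sigma^2)\,\rmd s$, which is~\eqref{eq:dN}.

All coefficients in~\eqref{eq:dC} are tame, so we may take expectations in It\^o's formula. This gives $q'=\E\tr[(\Id-2C)(C-C^2)]-\tau$, which is~\eqref{eq:dq}.
\end{proof}

The drift in~\eqref{eq:dC} pulls positive eigenvalues toward one, and Theorem~\ref{thm:stab} controls the small ones. The next lemma combines these two facts.

\begin{lemma}
\label{lem:lyap}
For a nondegenerate prior, there are $\lambda_0>0$ and a bounded, locally absolutely continuous function $v\ge0$ such that, for every $\eta\in(0,1)$ and all large $t$,
\begin{equation}
\tau\le c_\eta\gamma^{1-\eta},\qquad
v'\le-\lambda_0v+c_\eta\gamma^{1-\eta},\qquad
\phi\le c_\eta v^{1-\eta},
\label{eq:lyap}
\end{equation}
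where $\gamma=\gamma(\rme^t)$ and the derivative is understood almost everywhere.
\end{lemma}

\begin{proof}
Theorem~\ref{thm:stab} applies with one $\delta$ for all large $t$ and gives the first inequality. Let $b=\lambda_0^2$, and put
\[
F(\lambda)=\frac{\lambda(1-\lambda)^2}{\lambda+b},\qquad v(t)=\E\tr F(C_t).
\]
For $\lambda\ge0$,
\[
\lambda(1-\lambda)F'(\lambda)
=F(\lambda)\Big(-2\lambda+\frac{(1-\lambda)b}{\lambda+b}\Big)
\le-\lambda_0F(\lambda)+\frac{2\lambda}{b}\,\mathbf 1\{\lambda\le\lambda_0\}.
\]
Indeed, the bracket is at most $-\lambda_0$ when $\lambda\ge\lambda_0$. Otherwise it is at most one, and $F(\lambda)\le\lambda/b$.

The function $F$ is a quadratic polynomial plus a multiple of $(\lambda+b)^{-1}$. Hence $C\mapsto\tr F(C)$ has a bounded Hessian on the positive semidefinite cone, and its mean It\^o correction under~\eqref{eq:dC} is at most $c\tau$. The second inequality now follows from~\eqref{eq:stab}. The third follows from $\lambda(1-\lambda)^2=(\lambda+b)F(\lambda)$ and Lemma~\ref{lem:interp}(a).
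\end{proof}

\subsection{From the Posterior to the Prior}

\begin{lemma}
\label{lem:proj}
Let $\Pi_t(a)$ be a projection nearest to $\bar C_t(a)=\E[C_t|A=a]$. Then
\begin{align}
\E\|C_t-\Pi_t(A)\|^2&\le8\tau+4\phi,
\label{eq:proj1}\\
\E\|e_t+\Pi_t(A)Z\|^2&=\E\|C_t-\Pi_t(A)\|^2+q.
\label{eq:proj2}
\end{align}
\end{lemma}

\begin{proof}
The Gaussian Poincar\'e inequality and~\eqref{eq:deriv} give $\E\|C-\bar C(A)\|^2\le\tau$. The distance $d$ from $C$ to the set of projections satisfies
\[
d^2\le\sum_i\min(\lambda_i,|1-\lambda_i|)^2\le2\tr\big(C(\Id-C)^2\big).
\]
Since $\|C-\Pi(A)\|\le2\|C-\bar C(A)\|+d$, we get~\eqref{eq:proj1}.

Gaussian integration by parts, given $A$, yields $\E[e^{\mathsf T}\Pi Z]=-\E\tr(\Pi C)$. The left side of~\eqref{eq:proj2} is therefore $\E\tr(C-2\Pi C+\Pi)$, which equals the right side.
\end{proof}

Let $\nu_{a,t}$ be the probability measure proportional to $\rme^{-\|u\|^2/2}\mu_{a,r}(\rmd u)$, where $r=\rme^{-t/2}$, and let
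\[
\Lambda_{a,t}(z)=\ln\int\rme^{z^{\mathsf T}u}\nu_{a,t}(\rmd u).
\]
When $A=a$ and $Z=z$, the posterior, recentered at $a$ and magnified by $\sqrt s$, is proportional to $\rme^{z^{\mathsf T}u}\nu_{a,t}(\rmd u)$. Thus $e_t=-\nabla\Lambda_{A,t}(Z)$.

\begin{lemma}
\label{lem:mgf}
Let $\nu_j$ be probability measures with finite log-moment generating functions $\Lambda_j$. Suppose that $m_j\to m$, that $S_j\to S$ with $S_j\succeq0$, and that
\[
\E\|\nabla\Lambda_j(Z)-m_j-S_jZ\|^2\to0.
\]
Then $\Lambda_j(z)\to m^{\mathsf T}z+\frac12z^{\mathsf T}Sz$ locally uniformly, and $\nu_j\to\mathcal N(m,S)$ weakly.

Consequently, for every $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. If $\Pi$ projects onto $\cT$ and $\E\|\nabla\Lambda_{a,t}(Z)-\Pi Z\|^2<\varepsilon'$, then $\dist(\mu_{a,\rme^{-t/2}},\Leb_\cT)<\varepsilon$.
\end{lemma}

\begin{proof}
By the Poincar\'e inequality, $\Lambda_j$ minus a constant converges to the stated quadratic in Gaussian $L^2$. For convex functions this implies locally uniform convergence. The constants tend to zero because $\Lambda_j(0)=0$. Weak convergence follows from the convergence of the moment generating functions.

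For the last claim, argue by contradiction and pass to a subsequence along which the projections converge to some $\Pi$. Multiplying $\mathcal N(0,\Pi)$ by $\rme^{\|u\|^2/2}$ and normalizing on the unit ball gives the flat measure on the range of $\Pi$. The blow-ups converge vaguely to this measure, which is the required contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
If $\gamma\to0$, Lemma~\ref{lem:lyap} gives $\tau,v,\phi\to0$, and hence $q\to0$. By Lemma~\ref{lem:proj}, $\E\|\nabla\Lambda_{A,t}(Z)-\Pi_t(A)Z\|^2\to0$. Markov's inequality in $A$ and Lemma~\ref{lem:mgf} show that $\mu$ is asymptotically flat. Then so is $P_V$.
\end{proof}

For regular fractal priors, the gap cannot close even along a subsequence.

\begin{corollary}
\label{cor:fractal}
Let $\alpha>0$ be a noninteger. Suppose that $c^{-1}r^\alpha\le P_V(\ball(v,r))\le cr^\alpha$ for all $v$ in the support and all $0<r\le1$, as is the case for the Cantor law. Then $\liminf_{s\to\infty}\gamma(s)>0$.
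\end{corollary}

\begin{proof}
Suppose that $\gamma(s_j)\to0$ with $s_j\to\infty$. Then $\tau\to0$ along a subsequence. This follows from Theorem~\ref{thm:stab} if $s_j\MMSE(s_j)$ is bounded away from zero. Otherwise it follows from $\|K\|^2\le\E[\|e\|^4|W]\tr C$ and Lemma~\ref{lem:interp}(a).

With $m(A)=-\E[e|A]$, two uses of the Poincar\'e inequality give
\[
\E\|\nabla\Lambda_{A,t}(Z)-m(A)-\bar C(A)Z\|^2\le\tau.
\]
Since $m(A)$ and $\bar C(A)$ are tame, Lemma~\ref{lem:mgf} yields points $a_j$ in the support for which $\nu_{a_j,\ln s_j}$ converges to a Gaussian law along a subsequence. By hypothesis, these measures give $\ball(0,\rho)$ a mass comparable to $\rho^\alpha$, uniformly in $j$ and $0<\rho\le1$. The limit inherits this property. For a Gaussian law, that is possible only if $\alpha$ is an integer.
\end{proof}

\subsection{The RDB for Flat Priors}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
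\emph{Step 1: The posterior covariance.} Let $r=1/\sqrt s$ and tile $\R^n$ by cubes of diameter $r$. The ball $\ball(a,r)$ contains the cube of $a$. For $R\ge1$, every point lies in the $Rr$-neighborhoods of at most $(cR)^n$ cubes. Therefore
\[
\E\,\mu_{A,r}(\ball(0,R))\le(cR)^n,
\]
and $\int\rme^{-\|u\|^2/4}\mu_{A,r}(\rmd u)$ is bounded in probability.

The matrix $C_t$ is the covariance of the law proportional to $\rme^{-\|u-Z\|^2/2}\mu_{A,r}(\rmd u)$. The preceding bound controls the tails of the integrals that define it. If $\mu_{A,r}$ is replaced by a flat measure, this covariance becomes the projection onto its subspace. By flatness, the difference between $C_t$ and the projection onto $L\cT_r(V)$ tends to zero in probability, and by tameness in every $L^m$. The eigenvalues of the form $\|\cdot\|_B^2$ on $L\cT_r(V)$ are the numbers $1/g_i$. This proves~\eqref{eq:AM} and shows that $\phi\to0$.

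It follows that $q\to0$. By~\eqref{eq:dq}, $\int_t^{t+l}\tau\to0$ for each fixed $l$. Then~\eqref{eq:dC} gives $\E\|C_{t+l}-C_t\|^2\to0$.

Fix a large $J$, and put $s_0=s/J$, $t_0=\ln s_0$, and $W_0=W_{s_0}$. Let $\Pi$ be a projection nearest to $C_{t_0}$. It is a function of $W_0$, and for each fixed $l\ge0$,
\begin{equation}
\E\|C_{t_0+l}-\Pi\|^2\to0.
\label{eq:window}
\end{equation}
Up to $o(1)$ errors in expectations, we may thus take $k$ to be the rank of $\Pi$ and the $1/g_i$ to be the eigenvalues of $\|\cdot\|_B^2$ on its range. By~\eqref{eq:immse},
\begin{equation}
I(s)=I(s_0)+\frac{\bar k}2\ln J+o(1).
\label{eq:Iwindow}
\end{equation}
Nondegeneracy and~\eqref{eq:AM} keep $\bar k$ away from zero. Set $\theta=\exp(\bar k^{-1}\E\sum_i\ln g_i)$, which stays in a compact subset of $(0,\infty)$. It remains to show that $s\RDB(s)=\bar k/\theta+o(1)$.

\emph{Step 2: Lower bound.} Take any $U$ with $I(A;U)\le I(s)$, and let $d=s\,\E\|A-\E[A|U]\|_B^2$. We may assume that $d\le\tr B$, and that $U$ is conditionally independent of the observation process given $A$. The chain rule gives
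\[
I(A;U)=I(s_0)+I(A;U|W_0)-I(A;W_0|U).
\]
The last term is at most $\frac{s_0}2\E\|A-\E[A|U]\|^2\le c/J$. By~\eqref{eq:Iwindow},
\begin{equation}
I(A;U|W_0)\le\frac{\bar k}2\ln J+\frac cJ+o(1).
\label{eq:condinfo}
\end{equation}

Let $G=\int_{t_0}^\infty\rme^{-u/2}\Pi\,\rmd\beta_u$. Given $W_0$, its law is exactly $\mathcal N(0,\Pi/s_0)$. By~\eqref{eq:dA}, \eqref{eq:window}, and dominated convergence,
\[
s\,\E\|A-\hat A_{t_0}-G\|^2=J\int_0^\infty\rme^{-l}\,\E\|C_{t_0+l}-\Pi\|^2\,\rmd l\to0.
\]
So $\hat G=\E[A|U]-\hat A_{t_0}$, a function of $(U,W_0)$, satisfies $s\,\E\|G-\hat G\|_B^2=d+o(1)$, uniformly in $U$.

Bound the entropy of $G$ given $(U,W_0)$ by its cross entropy with the density proportional to $\exp(-\frac{\theta s}2\|x-\hat G\|_B^2)$ on the range of $\Pi$. The normalizing constant is at most $\prod_i(2\pi g_i/(\theta s))^{1/2}$. The entropy of $G$ given a value of $W_0$ is $\frac k2\ln(2\pi\rme/s_0)$. Hence
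\[
I(G;U|W_0)+\frac{\theta s}2\E\|G-\hat G\|_B^2
\ge\frac12\E\sum_i\Big(1+\ln\frac{\theta J}{g_i}\Big)
=\frac{\bar k}2(1+\ln J).
\]
Data processing gives $I(G;U|W_0)\le I(A;U|W_0)$. Comparison with~\eqref{eq:condinfo} yields $d\ge\bar k/\theta-c/J-o(1)$. Let $s\to\infty$ and then $J\to\infty$.

\emph{Step 3: Upper bound.} Fix $\varepsilon\in(0,1)$ and put $\theta'=(1-\varepsilon)\theta$. Take $J$ so large that $Q=\theta'JB-\Id\succeq0$ for all large $s$. Let
\[
U=\big(W_0,\ \sqrt{s_0}\,Q^{1/2}A+Z'\big),
\]
where $Z'$ is fresh standard Gaussian noise, and write $C_0=C_{t_0}$. The Gaussian maximum-entropy bound, applied given $W_0$, yields
\begin{align*}
I(A;U)&\le I(s_0)+\frac12\E\ln\det\big(\Id+C_0^{1/2}QC_0^{1/2}\big)\\
&=I(s_0)+\frac12\E\sum_i\ln\frac{\theta'J}{g_i}+o(1)
=I(s)+\frac{\bar k}2\ln(1-\varepsilon)+o(1).
\end{align*}
This is below $I(s)$ for large $s$. The best linear estimator given $W_0$ then shows that
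\[
s\RDB(s)\le J\,\E\tr\Big[BC_0^{1/2}\big(\Id+C_0^{1/2}QC_0^{1/2}\big)^{-1}C_0^{1/2}\Big]
=\frac{\bar k}{\theta'}+o(1).
\]
In both displays we replaced $C_0$ by $\Pi$, using~\eqref{eq:window} and tameness. Letting $\varepsilon\to0$ proves~\eqref{eq:GM}.
\end{proof}

\section{Speed of Convergence and Rectifiability}
\label{sec:rect}
We use the following theorem of Preiss~\cite{preiss}. Let $k\ge1$ be an integer and let $\mu$ be a Radon measure on $\R^n$. If $\lim_{r\to0}\mu(\ball(a,r))/r^k$ exists in $(0,\infty)$ for $\mu$-almost every $a$, then $\mu$ is $k$-rectifiable.

To apply it, we must show that the changes of this ratio across scales add up to a finite limit. They need not be absolutely summable. Equation~\eqref{eq:dN} supplies the cancellation, because it identifies their leading part as a martingale.

\begin{proof}[Proof of Theorem~\ref{thm:rect}(i)]
\emph{Step 1: Integrability.} Call a bounded function $h\ge0$ \emph{fast} if $\int_1^\infty h(t)t^\varepsilon\rmd t<\infty$ for some $\varepsilon>0$. Convolution with a decaying exponential preserves this property. So does raising to the power $1-\eta$ for small $\eta$, since
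\[
h^{1-\eta}\le h\,t^{\varepsilon/2}+t^{-\varepsilon(1-\eta)/(2\eta)}.
\]
By~\eqref{eq:dini}, $\gamma(\rme^t)$ is fast. By~\eqref{eq:lyap}, so are $\tau$, $v$, and $\phi$. By~\eqref{eq:dq}, so is $|q|$. Lemma~\ref{lem:proj} now shows that
\[
\rho(t)=\E\|C_t-\Pi_t(A)\|^2+\E\|e_t+\Pi_t(A)Z\|^2
\]
is fast. Finally, with $\Pi=\Pi_t(A)$,
\[
C\xi=(C-\Pi)(\Id-\Pi)Z+C(e+\Pi Z),
\]
so $\E\|C_t\xi_t\|^2$ is fast by Lemma~\ref{lem:interp}(a).

\emph{Step 2: The dimension stabilizes.} Choose $t_j\in[j,j+1]$ with $\sum_j\rho(t_j)<\infty$, and put $r_j=\rme^{-t_j/2}$. Let
\[
\epsilon_t(a)=\E\|\nabla\Lambda_{a,t}(Z)-\Pi_t(a)Z\|^2.
\]
For $\mu$-almost every $a$, we have $\epsilon_{t_j}(a)\to0$ and $\int_1^\infty\epsilon_t(a)\rmd t<\infty$. Fix such an $a$, and let $\cT_j$ be the range of $\Pi_{t_j}(a)$. Lemma~\ref{lem:mgf} gives $\dist(\mu_{a,r_j},\Leb_{\cT_j})\to0$.

Flat measures are invariant under normalized dilations and do not charge centered spheres. Also, $r_j/r_{j+1}\le\rme$. By compactness, uniformly in $r\in[r_{j+1},r_j]$,
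\begin{equation}
\dist(\mu_{a,r},\Leb_{\cT_j})\to0,\qquad
\frac{\mu(\ball(a,r))}{\mu(\ball(a,r_j))}-\Big(\frac r{r_j}\Big)^{\dim\cT_j}\to0.
\label{eq:allscales}
\end{equation}
At $r=r_{j+1}$, the blow-up is close to both $\Leb_{\cT_j}$ and $\Leb_{\cT_{j+1}}$. Hence $\dim\cT_j$ is eventually a constant $k(a)$.

By~\eqref{eq:allscales} and Lemma~\ref{lem:mgf}, $\rank\Pi_t(a)=k(a)$ whenever $t$ is large and $\epsilon_t(a)$ is below a fixed threshold. This covers all $t\ge1$ outside a set of finite Lebesgue measure.

\emph{Step 3: Martingale convergence.} Let $k_t$ count the eigenvalues of $C_t$ above $1/2$. By Weyl's inequality, $k_t=\rank\Pi_t(A)$ unless $\|C_t-\Pi_t(A)\|\ge1/2$. That event has probability at most $4\rho(t)$. Together with Step~2, this gives $\int_1^\infty|k_t-k(A)|\,\rmd t<\infty$ almost surely. Moreover,
\[
\big|2\lambda-\lambda^2-\mathbf 1\{\lambda>1/2\}\big|\le8\lambda(1-\lambda)^2\qquad(\lambda\ge0),
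\]
and $\phi$ is integrable. Thus, almost surely,
\[
\int_1^\infty\big|\tr(2C_t-C_t^2)-k(A)\big|\,\rmd t<\infty.
\]
The martingale in~\eqref{eq:dN} is bounded in $L^2$ by Step~1. Therefore $N_t-k(A)t/2$ converges almost surely to a finite limit.

\emph{Step 4: The density exists.} Let $w_t(a)=\int\exp(-\rme^t\|a'-a\|^2/2)\mu(\rmd a')$. Given $A=a$, with $Z$ the noise at time $t$,
\[
N_t=-\ln w_t(a)+\Big[\frac12\|Z\|^2-\Lambda_{a,t}(Z)-\frac12\|Z-\nabla\Lambda_{a,t}(Z)\|^2\Big].
\]
The bracket vanishes identically when $\Lambda_{a,t}(z)$ is replaced by $\frac12\|\Pi z\|^2$ for a projection $\Pi$. Since $\epsilon_{t_j}(a)\to0$, Lemma~\ref{lem:mgf} and compactness show that the bracket tends to zero in probability along $t_j$. By Step~3, for almost every $a$, the deterministic sequence $w_{t_j}(a)/r_j^{k(a)}$ has a limit in $(0,\infty)$.

Lemma~\ref{lem:mgf} also gives
\[
\frac{\mu(\ball(a,r_j))}{w_{t_j}(a)}
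=\int_{\ball(0,1)}\rme^{\|u\|^2/2}\nu_{a,t_j}(\rmd u)
\to\frac{\omega_{k(a)}}{(2\pi)^{k(a)/2}},
\]
where $\omega_k$ is the volume of the unit ball of $\R^k$ and $\omega_0=1$. With~\eqref{eq:allscales}, this shows that $\mu(\ball(a,r))/r^{k(a)}$ converges in $(0,\infty)$ as $r\to0$.

Let $\mu_k$ be the restriction of $\mu$ to $\{a:k(a)=k\}$. By the Besicovitch differentiation theorem, $\mu_k$ has the same density as $\mu$ at $\mu_k$-almost every point. So $\mu_0$ is purely atomic, and Preiss's theorem makes $\mu_k$ $k$-rectifiable for $k\ge1$. Hence $\mu$ is rectifiable, and so is $P_V$.
\end{proof}

Part (ii) is proved in the Appendix.

\section{MIMO Target-Response Estimation}
\label{sec:mimo}
Consider the sensing link of~\cite[Sec.~V]{source},
\begin{equation}
\mathbf Y_{\rm s}=\bfH_{\rm s}\bfX+\mathbf Z_{\rm s}.
\end{equation}
Here $\bfH_{\rm s}\in\mathbb C^{N_{\rm s}\times M}$, and the noise entries are i.i.d.\ $\mathcal{CN}(0,\sigma_{\rm s}^2)$. The waveform $\bfX\in\mathbb C^{M\times T}$ is independent of $\bfH_{\rm s}$ and known to the sensing receiver. Under squared Frobenius loss, let $D^\star(P_\bfX)$ be the Bayes risk. Let $\underline D_{\rm RDB}(P_\bfX)$ be the waveform-conditioned bound of~\cite{source}, that is, the RDB for each waveform averaged over $P_\bfX$.

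For a rectifiable prior, let $k$ be the real dimension of the tangent space at $\bfH_{\rm s}$, with mean $\bar k$. Let $g_1(\bfx),\dots,g_k(\bfx)$ be the eigenvalues of the form $\bfH\mapsto\|\bfH\bfx\|^2$ on that space.

\begin{corollary}
\label{cor:isac}
Let the law of $\bfH_{\rm s}$ be rectifiable, not purely atomic, and of finite second moment. Suppose that $\bfX\bfX^\dagger$ is almost surely invertible and $\E\tr(\bfX\bfX^\dagger)^{-1}<\infty$. Then, as $\sigma_{\rm s}\to0$,
\begin{align}
\frac{2D^\star(P_\bfX)}{\sigma_{\rm s}^2}&\to\E\sum_{i=1}^k\frac1{g_i(\bfX)},\\
\frac{2\underline D_{\rm RDB}(P_\bfX)}{\sigma_{\rm s}^2}&\to
\bar k\,\E_\bfX\exp\Big(\frac1{\bar k}\,\E_{\bfH_{\rm s}}\sum_{i=1}^k\ln\frac1{g_i(\bfX)}\Big).
\end{align}
The limits agree if and only if, for almost every $\bfx$, there is a number $c(\bfx)$ such that $\|\bfH\bfx\|=c(\bfx)\|\bfH\|$ on almost every tangent space. In particular, they agree for semi-unitary signaling.
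\end{corollary}

\begin{proof}
Given $\bfX=\bfx$, the statistic $\mathbf Y_{\rm s}\bfx^\dagger(\bfx\bfx^\dagger)^{-1/2}$ is sufficient and has white noise. In real coordinates this is~\eqref{eq:model}, with $s=2/\sigma_{\rm s}^2$ and $L\bfH=\bfH(\bfx\bfx^\dagger)^{1/2}$. Apply Theorem~\ref{thm:main}(ii). Both conditional quantities are at most the least-squares risk $\sigma_{\rm s}^2N_{\rm s}\tr(\bfx\bfx^\dagger)^{-1}$, so dominated convergence applies. The equality condition is that of the arithmetic--geometric mean inequality.
\end{proof}

The corollary covers the usual parametric scenes. Suppose that the number of targets is random and that, given this number, $\bfH_{\rm s}$ is a real-analytic function of parameters with a density on an open set. An example is $\sum_l\alpha_l\mathbf u(\Theta_l)\mathbf v^\dagger(\Theta_l)$, with array steering vectors $\mathbf u$ and $\mathbf v$. The rank of an analytic map is locally constant off a Lebesgue-null set. By the constant-rank theorem, the law of $\bfH_{\rm s}$ is rectifiable. If it has a finite second moment and is not purely atomic, the RDB is asymptotically exact under semi-unitary signaling. This holds even when $\bfH_{\rm s}$ has no density, so that the entropy-power bound is vacuous.

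For a prior with a density, such as the Nakagami model, the tangent space is the whole matrix space. The limiting ratio of the bound to the risk is then
\begin{equation}
\frac{\E\det(\bfX\bfX^\dagger)^{-1/M}}{M^{-1}\,\E\tr(\bfX\bfX^\dagger)^{-1}},
\end{equation}
which equals one exactly when $\bfX\bfX^\dagger$ is almost surely a multiple of the identity.

\section{Conclusion}
For nondegenerate priors observed through an orthogonal matrix in Gaussian noise, the RDB attains the MMSE at low noise exactly when the prior is asymptotically flat. A general invertible sensing matrix adds only the ratio between a geometric and an arithmetic mean. If the relative gap decays faster than $(\ln s)^{-\alpha}$ for some $\alpha>1$, the prior must be rectifiable, and the exponent one cannot be lowered.

Three cases remain open here. We have not decided whether~\eqref{eq:dini} with $\varepsilon=0$ implies rectifiability. The characterization does not cover degenerate priors, which include the purely atomic ones. It also does not cover rank-deficient waveforms.

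\appendices
\section{A Singular Prior at the Critical Exponent}
We prove Theorem~\ref{thm:rect}(ii). Let $V=\sum_{j\ge1}b_j2^{-j}$, where the bits $b_j$ are independent and
\[
\mathbb P[b_j=1]=\frac12+\frac1{4\sqrt j}.
\]
This law has no atoms. The squared biases are not summable, so it is singular with respect to Lebesgue measure by Kakutani's theorem~\cite{kakutani}. Hence it is not rectifiable.

Put $t=\ln s$, $\sigma=s^{-1/2}$, and $\sigma'=\sigma/\sqrt t$. With $h$ denoting differential entropy, we claim that
\begin{equation}
\Delta=h(V+\sigma Z)-h(V+\sigma'Z)=O\Big(\frac{\ln t}{t}\Big).
\label{eq:entgap}
\end{equation}
Choose integers $n_1<n_2$ with $2^{-n_1}\asymp\sigma t^2$ and $2^{-n_2}\asymp\sigma/t$. Then $n_1\asymp t$ and $n_2-n_1=O(\ln t)$. Let $S=(b_1,\dots,b_{n_1})$ and $l=2^{-n_1}$. Since $I(S;V+\sigma Z)\le I(S;V+\sigma'Z)$,
\[
0\le\Delta\le h(V+\sigma Z|S)-h(V+\sigma'Z|S).
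\]

Given $S$, the variable $V$ lies in an interval of length $l$. Take the cross entropy with the density proportional to $\exp(-d(y)/\sqrt{\sigma l})$, where $d(y)$ is the distance to this interval. This gives
\[
h(V+\sigma Z|S)\le\ln(l+2\sqrt{\sigma l})+\sqrt{\sigma/l}=\ln l+O(1/t).
\]

For the other term, let $V'=\sum_{j\le n_2}b_j2^{-j}$, and let $R$ be independent and uniform on $[0,2^{-n_2}]$. Adding an independent variable does not decrease entropy, and adding $R$ to $V'+\sigma'Z$ increases it by at most $I(R;R+\sigma'Z)$. Hence
\begin{align*}
h(V+\sigma'Z|S)&\ge h(V'+\sigma'Z|S)
\ge h(V'+R|S)-I(R;R+\sigma'Z)\\
&\ge\ln l-\sum_{n_1<j\le n_2}\big(\ln2-H(b_j)\big)-\frac{4^{-n_2}}{2\sigma'^2}
=\ln l-O\Big(\frac{\ln t}t\Big),
\end{align*}
because $\ln2-H(b_j)=O(1/j)$. This proves~\eqref{eq:entgap}.

Now $I(ts)-I(s)=\frac12\ln t-\Delta$. Take any $U$ with $I(V;U)\le I(s)$, conditionally independent of $W_{ts}$ given $V$. Then
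\[
\frac12\ln t-\Delta\le I(V;W_{ts}|U)\le\frac12\ln\Big(1+ts\,\E\big(V-\E[V|U]\big)^2\Big).
\]
Therefore
\[
\rme^{-2\Delta}-\frac1t\le s\RDB(s)\le s\MMSE(s)\le1.
\]
The prior is thus nondegenerate, and $\gamma(s)\le2\Delta+1/t=O(\ln\ln s/\ln s)$. \hfill$\square$

\end{document}
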